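# Exactly Unbiased Shrinkage Prediction under an Arbitrary Covariance Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian location model with unknown covariance $\Sigma$ and commutative prior $N_n(\eta_0,\tau\Sigma^\beta)$, the Bayes predictors are nonlinear functions of $\Sigma$. They must be evaluated from an auxiliary Wishart matrix with $m$ degrees of freedom. Existing evaluations are asymptotically unbiased when $\Sigma$ is spiked. We ask when the bias can be removed exactly, for every $\Sigma$. For $m\ge n+4$, this is possible for dis-aggregated targets under quadratic or linex loss if and only if $\beta\le3$. For aggregated targets, or under asymmetric absolute loss, it is possible if and only if $\beta\le1$. Assuming a spiked structure moves neither threshold.

The positive results follow from a general theorem. Suppose that a functional of $\Sigma$ is holomorphic with positive real part on the complex symmetric matrices with positive definite real part. Then it has an exactly unbiased estimator with relative variance at most $(2+o(1))/(m-n)$ as $m-n\to\infty$, uniformly in $n$, $\Sigma$ and the functional. The constant 2 cannot be improved, even by biased estimators.

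**Keywords:** Shrinkage predictors, Unbiased estimation, Wishart distribution, Positive-real functions, Circular orthogonal ensemble, Asymmetric loss.

# 1 Introduction

Shrinkage rules for correlated data depend on a covariance matrix that is seldom known. When its dimension is comparable to the sample size, substituting the sample covariance produces a bias that does not vanish. Banerjee, Mukherjee, and Paul (2018), henceforth BMP, address this problem for the priors $N_n(\eta_0,\tau\Sigma^\beta)$. They correct the sample eigenvalues and eigenvectors under a spiked model and obtain an asymptotically unbiased approximation to the Bayes predictor. Several situations call for a stronger correction.

1. When rules evaluated on independent blocks of data are averaged, their variances shrink but their biases persist.
2. Covariances of returns or sales may be ill-conditioned and have no spectral gap, so that spiked corrections do not apply.
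3. A forecaster may need a number $p$ of linear aggregates that is comparable to $n$. The error bound of BMP contains the term $p/n$.

For general smooth functionals, the bootstrap corrections of Koltchinskii (2021) and Koltchinskii and Zhilova (2021) attain the rate $m^{-1/2}$ when $n\le m^\alpha$ with $\alpha<1$. The latter paper also shows that no finite degree of smoothness guarantees consistency when $n\asymp m$. Without Gaussianity, Chang and Kuchibhotla (2026) reach $n\log^2m=o(m)$ for precision matrix functionals. Random matrix methods (Mestre, 2008; Hong, Li, and Pan, 2026) allow $n\asymp m$, and give asymptotic guarantees for spectral functionals of covariances with bounded spectrum.

Exactly unbiased estimators are classical in one-parameter families (Washio, Morimoto, and Ikeda, 1956) and for invariant polynomials in $\Sigma$ or $\Sigma^{-1}$ (Letac and Massam, 2004). A recent preprint (arXiv:2612.19971) treats one non-polynomial functional, the Fréchet inception distance, using spherical functions.

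In this article, we ask **for which priors, losses and aggregation schemes the Bayes predictor has an exactly unbiased estimator, and what variance this costs**. The key observation is that the predictors are assembled from sums, inverses, compressions and powers of $\Sigma$. For exponents in $[-1,1]$, all these operations preserve positivity of the real part of a complex matrix. We show that this property alone yields an unbiased estimator with relative variance of order $1/(m-n)$. To our knowledge, no such bound was previously available for a general class of functionals.

Section 2 describes the predictive set-up. Section 3 develops the general methodology, and Section 4 applies it to the Bayes predictors. Proofs are in the Appendix.

# 2 Predictive setup: Bayes predictors and unbiased evaluation

## 2.1 Predictive model and side information

We use the model of BMP, with $n\ge2$. Given $\theta$, the past $X\sim N_n(\theta,\Sigma)$ and the future $Y\sim N_n(\theta,m_0^{-1}\Sigma)$ are independent, and $\theta\sim N_n(\eta_0,\tau\Sigma^\beta)$. The quantities $\eta_0$, $m_0>0$, $\tau>0$ and $\beta\ge0$ are given. The target is $AY$, where $A$ is a known $p\times n$ matrix of rank $p$.

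The covariance is an arbitrary positive definite matrix. It is learned from an independent $S\sim\mathsf{Wishart}_n(m,\Sigma)$, with $\mathbb ES=m\Sigma$. Throughout,
$$d=m-n.$$

## 2.2 Loss functions and Bayes predictors

Put
$$B=\tau A\Sigma^\beta A^T,\qquad C=A\Sigma A^T,\qquad J=B+C,$$
$$G=BJ^{-1},\qquad P=(B^{-1}+C^{-1})^{-1}=B-BJ^{-1}B,\qquad \sigma_i^2=P_{ii}+C_{ii}/m_0 .$$
The shrinkage matrix $G$ and the posterior covariance $P$ are the matrices $G_{1,-1,\beta}$ and $G_{1,0,\beta}$ of BMP. The Bayes predictor based on $AX$ (their Lemma 1) is
$$q_i^{\mathsf{Bayes}}(x\mid\Sigma)=e_i^TA\eta_0+e_i^TGA(x-\eta_0)+\mathcal F_i,\tag{1}$$
where
$$\mathcal F_i=\begin{cases}0,&\text{for quadratic loss},\\ -a_i\sigma_i^2/2,&\text{for linex loss with parameter }a_i,\\ \zeta_i\sigma_i,&\text{for generalized absolute loss}.\end{cases}$$
The last loss is $\alpha_i(y-q)^++(1-\alpha_i)(q-y)^+$, and $\zeta_i=\Phi^{-1}(\alpha_i)$. For this loss we assume that some $\alpha_i\ne1/2$, since otherwise (1) is the rule for quadratic loss.

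In the dis-aggregative case $p=n$,
$$G=A\,h(\Sigma)A^{-1},\qquad P=A\,\Sigma h(\Sigma)A^T,\qquad h(z)=\frac{\tau z^{\beta-1}}{1+\tau z^{\beta-1}}.\tag{2}$$

## 2.3 Unbiased predictive rules

**Definition 1** (Unbiased rule). *A rule $\hat q(x,S)$ is unbiased on a class of covariances if $\mathbb E_\Sigma\,\hat q(x,S)=q^{\mathsf{Bayes}}(x\mid\Sigma)$ for every $x$ and every $\Sigma$ in the class. If no class is named, all positive definite matrices are meant.*

Our negative results need unbiasedness only on the single-spike class
$$\mathcal C_\lambda=\{\ell_0I+(\ell_1-\ell_0)uu^T:\ \|u\|=1,\ \ell_1>\lambda\ell_0>0\}.$$
Here $\lambda\ge1$ is arbitrary, so the spike may be required to be highly significant.

## 2.4 Discussion

The main features of the methodology are as follows.

- It has zero bias at every sample size $m\ge n+4$.
- It needs no assumption on the spectrum of $\Sigma$, on the conditioning of $A$, or on $p$.
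- Its variance bounds tend to zero whenever $m-n\to\infty$, even if $n/m\to1$.

It also has limitations. Gaussianity is essential to the proofs, and the hyper-parameters are held fixed. The estimator is a limit of matrix integrals, for which we claim no fast algorithm, and it need not respect the range of its target. Unlike the method of BMP, it does not cover $n>m$. Theorem 5 shows that this last restriction is inherent in exact unbiasedness, up to an additive constant.

# 3 Proposed Methodology and Finite Sample Properties

## 3.1 Averaging over complex covariance matrices

Among complex symmetric $n\times n$ matrices, consider the two domains
$$\mathcal T_n=\{M:\operatorname{Re}M\succ0\},\qquad\mathcal D_n=\{D:\|D\|<1\},$$
where $\|\cdot\|$ is the operator norm. For $D\in\mathcal D_n$, write $\Sigma[D]=\Sigma^{1/2}(I+D)\Sigma^{1/2}\in\mathcal T_n$.

Fix any reference covariance $\Sigma_0$. The likelihood ratio of $\Sigma_0[D]$ to $\Sigma_0$, continued to complex $D$, is
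$$L_D(S)=\det(I+D)^{-m/2}\exp\Big\{\tfrac12\operatorname{tr}\big(D(I+D)^{-1}\Sigma_0^{-1/2}S\Sigma_0^{-1/2}\big)\Big\}.$$
Powers of matrices and determinants are defined through the principal matrix logarithm.

The circular orthogonal ensemble $\mathsf{COE}(N)$ is the law of $QQ^T$, with $Q$ a Haar unitary matrix of order $N$. It is the only law on symmetric unitary matrices that is invariant under $U\mapsto QUQ^T$ for all unitary $Q$.

**Definition 2** (Proposed estimator). *Let $m\ge n+1$, and let $Z$ be the leading $n\times n$ block of a $\mathsf{COE}(m-1)$ matrix. For $F$ holomorphic on $\mathcal T_n$ and $0<r<1$, set*
$$\hat F_r(S)=\mathbb E_Z\big[F(\Sigma_0[rZ])\,\overline{L_{rZ}(S)}\big].$$
*The estimator $\hat F$ is the limit of $\hat F_r$ in $L^2(\mathbb P_{\Sigma_0})$ as $r\uparrow1$, when this limit exists.*

Functionals may be complex valued, and $\operatorname{Var}T=\mathbb E|T-\mathbb ET|^2$.

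**Theorem 1** (Existence and exact variance). *Let $m\ge n+1$. A functional $F$ has an unbiased estimator with finite variance at every $\Sigma$ if and only if it extends holomorphically to $\mathcal T_n$ and*
$$\mathcal V(F,\Sigma):=\lim_{r\uparrow1}\mathbb E\big|F(\Sigma[rZ])-F(\Sigma)\big|^2<\infty\quad\text{for every }\Sigma.$$
*In that case $\hat F$ exists, does not depend on $\Sigma_0$, and is the almost surely unique unbiased function of $S$. Moreover, $\operatorname{Var}_\Sigma\hat F=\mathcal V(F,\Sigma)$.*

Theorem 1 joins two known ideas. The least variance of an unbiased estimator is a reproducing kernel norm (Barankin, 1949; Parzen, 1959). For the kernel that arises here, this norm is an integral over $\overline{\mathcal D}_n$ (Hua, 1963; Vergne and Rossi, 1976; Arazy and Upmeier, 2003). Our main task is to bound this integral independently of the dimension.

## 3.2 Sharp variance bounds for positive-real functionals

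**Definition 3** (Positive-real functional). *$F$ is positive-real if it is holomorphic on $\mathcal T_n$ and $\operatorname{Re}F>0$ there.*

The term comes from electrical network theory, where $P$ is the parallel sum of $B$ and $C$ (Anderson and Duffin, 1969). We do not require $F$ to be real on real matrices.

Positivity of the real part is preserved by sums, inverses and the compressions $M\mapsto AMA^T$. It is also preserved by $M\mapsto M^\gamma$ for $|\gamma|\le1$, because
$$M^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty(I+tM^{-1})^{-1}t^{\gamma-1}\,dt,\qquad0<\gamma<1.$$
These operations may be composed any number of times. Examples of positive-real functionals are $b^T\Sigma^\gamma b$ with $|\gamma|\le1$, the ridge degrees of freedom $\operatorname{tr}\Sigma(\Sigma+\tau I)^{-1}$, and the Bures–Wasserstein term $\operatorname{tr}(A\Sigma A^T)^{1/2}$.

Let $v_d$ be the supremum of $\mathcal V(F,\Sigma)/\{\operatorname{Re}F(\Sigma)\}^2$ over all $n$, all $\Sigma$ and all positive-real $F$, with $m=n+d$.

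**Theorem 2** (Dimension-free variance). *If $d\ge4$, every positive-real functional has an unbiased estimator, and*
$$\operatorname{Var}_\Sigma\hat F\le v_d\,\{\operatorname{Re}F(\Sigma)\}^2\quad\text{for every }\Sigma .$$
*There is an absolute constant $\kappa$ such that*
$$\frac2{d-3}\le v_d\le\frac2d\Big(1+\frac\kappa{\sqrt d}\Big).$$
*Also, $v_d\le8/(d-20)$ for $d>20$.*

The lower bound comes from $F=(\Sigma^{-1})_{11}$. Its unbiased estimator $(d-1)(S^{-1})_{11}$ is distributed as $(d-1)F/\chi^2_{d+1}$ and has relative variance $2/(d-3)$. This variance is infinite for $d=3$, so the condition $d\ge4$ is sharp. Thus, to first order, no positive-real functional is harder to estimate than one diagonal entry of the precision matrix.

Allowing bias does not improve the constant. For the positive-real functional $1/(\Sigma^{-1})_{11}$, the estimators equivariant under the triangular group are the multiples of $1/(S^{-1})_{11}$. The best of them has relative mean squared error $2/(d+3)$, and it is minimax by the Hunt–Stein theorem (Kiefer, 1957).

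# 4 Proposed predictive rules for dis-aggregative and aggregative predictions

Define
$$\beta^*=\begin{cases}3,&\text{if }p=n\text{ and the loss is quadratic or linex},\\1,&\text{if }p<n\text{ or the loss is generalized absolute}.\end{cases}$$

**Theorem 3** (Existence of unbiased predictive rules).

*(a) If $\beta\le\beta^*$ and $d\ge4$, an unbiased rule $\hat q^{\mathsf{unb}}$ with finite variance exists. It is obtained from (1) by applying Definition 2 to $\mathcal F_i$ and to the entries of $G$.*

*(b) If $\beta>\beta^*$, then for every $m$, no rule is unbiased even on $\mathcal C_\lambda$.*

For example, take the asset pricing prior $\beta=2$ discussed by BMP. Its dis-aggregated posterior means can be evaluated without bias, but its predictive quantiles other than the median cannot.

**Theorem 4A** (Dis-aggregative model). *Let $A=I$, $0\le\beta\le3$ and $d\ge4$. For all $\Sigma$ and $\tau$ and all real unit vectors $b,c$,*
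$$\operatorname{Var}(b^T\hat Gc)\le v_d/4,\qquad\operatorname{Var}(b^T\hat Pb)\le4v_d\,(b^T\Sigma b)^2 .$$

**Theorem 4B** (Aggregative model). *Let $0\le\beta\le1$ and $d\ge4$. For all $A$, $\Sigma$ and $\tau$ and all $b,c\in\mathbb R^p$,*
$$\operatorname{Var}(b^T\hat Pb)\le v_d\,(b^TPb)^2,\qquad\operatorname{Var}(b^T\hat Gc)\le v_d\,(b^TPb)(c^TJ^{-1}c).$$
*For each of the three losses, averaging over $S$ and the marginal law of $X$ gives*
$$\mathbb E\big(\hat q_i^{\mathsf{unb}}-q_i^{\mathsf{Bayes}}\big)^2\le v_d\,(p\,P_{ii}+\mathcal F_i^2).$$
*In particular, under quadratic loss the Bayes risk of $\hat q^{\mathsf{unb}}$ is at most $1+pv_d$ times that of the oracle rule (1).*

In the setting of BMP with $n/m\to\rho<1$ and $\beta\le1$, each quadratic form is therefore estimated with error $O_p(n^{-1/2})$ for every $p\le n$. Their Theorem 1B gives $O_p\{\max(p/n,\sqrt{\log n/n})\}$, where the logarithm pays for simultaneity over many forms. We do not claim simultaneity, but the term $p/n$ and all structural assumptions on $\Sigma$ are removed.

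Finally, a spiked structure does not rescue exact unbiasedness when $m$ is smaller than $n$.

**Theorem 5** (Too few degrees of freedom). *Let $A=I$, $\beta\ne1$ and $1\le m\le n-10$. If $\tilde G(S)$ is unbiased for $G$ on $\mathcal C_\lambda$, then $\sup_{\ell>0}\mathbb E_{\ell I}\|\tilde G\|_F^2=\infty$, although $0\prec G\prec I$. If $\beta$ is not an integer, then $\mathbb E_\Sigma\|\tilde G\|_F^2=\infty$ for every $\Sigma$.*

# A Proofs

## A.1 Preliminary facts

Write $(x)_k=x(x+1)\cdots(x+k-1)$ and $\mathbb H=\{z:\operatorname{Re}z>0\}$. We use two classical results.

*Carathéodory's inequality.* If $\sum_kc_ky^k$ has nonnegative real part on the unit disc, then $|c_k|\le2\operatorname{Re}c_0$ for $k\ge1$.

*Hua's Cauchy formula* (Hua, 1963, Chapter IV). If $U\sim\mathsf{COE}(N)$ and $g$ is holomorphic near $\overline{\mathcal D}_N$, then
$$g(D)=\mathbb E\big[g(U)\det(I-D\bar U)^{-(N+1)/2}\big],\qquad D\in\mathcal D_N.\tag{3}$$

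Taking $g$ linear in (3) shows that, for symmetric $\Gamma$,
$$\mathbb E|\operatorname{tr}\Gamma U|^2=2\|\Gamma\|_F^2/(N+1).\tag{4}$$
Taking $N=m-1$, with $g$ depending only on the leading block, gives
$$g(D)=\mathbb E\big[g(Z)\det(I-D\bar Z)^{-m/2}\big],\qquad D\in\mathcal D_n.\tag{5}$$
The law of $Z$ is invariant under multiplication by a phase. Hence homogeneous polynomials in $Z$ of different degrees are orthogonal.

The real part of a symmetric matrix equals its Hermitian part. Consequently, for $D\in\mathcal D_n$,
$$2\operatorname{Re}(I+D)^{-1}-I=(I+D)^{-1}(I-DD^*)(I+D^*)^{-1}\succ0.\tag{6}$$

**Lemma 1.** *Let $m\ge1$ and $T=T(S)$.*

*(a) If $T$ is integrable under $\Sigma'$, it is integrable under every $\Sigma\prec\Sigma'$. If it is integrable under every member of $\mathcal C_\lambda$, then $\mathbb E_\Sigma T$ exists for all $\Sigma$ and extends holomorphically to $\mathcal T_n$. If $\mathbb E_\Sigma T=0$ on a nonempty open set, then $T=0$ almost surely.*

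*(b) The map $D\mapsto L_D$ is holomorphic from $\mathcal D_n$ into $L^2(\mathbb P_{\Sigma_0})$, and*
$$\mathbb E_{\Sigma_0}\big[L_D\overline{L_{D'}}\big]=\det(I-D\overline{D'})^{-m/2}.\tag{7}$$

*Proof.* (a) We have
$$\mathbb E_\Sigma T=(2\pi)^{-nm/2}(\det\Sigma)^{-m/2}\int_{\mathbb R^{n\times m}}T(ww^T)\,e^{-\operatorname{tr}(\Sigma^{-1}ww^T)/2}\,dw.$$
The exponential increases with $\Sigma$, and every $\Sigma$ is dominated by a member of $\mathcal C_\lambda$. The claims follow from the holomorphy and uniqueness of Laplace transforms.

(b) We may take $\Sigma_0=I$. By (6), on each compact subset of $\mathcal D_n$, $|L_D|^2$ is bounded by a multiple of $e^{(1/2-\epsilon)\operatorname{tr}S}$ for some $\epsilon>0$. This bound is integrable, which gives holomorphy. For real $D,D'$, Gaussian integration shows that the left side of (7) is
$$\det\big[(I+D)\{(I+D)^{-1}+(I+D')^{-1}-I\}(I+D')\big]^{-m/2}=\det(I-DD')^{-m/2}.$$
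Analytic continuation completes the proof. ∎

## A.2 Proof of Theorem 1

Let $F$ be holomorphic on $\mathcal T_n$. Expand $f(D)=F(\Sigma_0[D])=\sum_kf_k(D)$ in homogeneous polynomials, and put $c_k=\mathbb E|f_k(Z)|^2$. By orthogonality, $\mathcal V(F,\Sigma_0)=\sum_{k\ge1}c_k$. By (7) and (5),
$$\mathbb E_{\Sigma_0}[\hat F_rL_D]=\mathbb E\big[f(rZ)\det(I-rD\bar Z)^{-m/2}\big]=f(r^2D).\tag{8}$$
Therefore
$$\mathbb E_{\Sigma_0}\big[\hat F_r\overline{\hat F_s}\big]=\mathbb E\big[f(r^2sZ)\overline{f(sZ)}\big]=\sum_k(rs)^{2k}c_k.\tag{9}$$

Suppose that $\mathcal V$ is finite everywhere. By (9), $\hat F_r$ is Cauchy in $L^2(\mathbb P_{\Sigma_0})$, and its limit has second moment $\sum_{k\ge0}c_k$. By (8), the limit is unbiased on $\{\Sigma:0\prec\Sigma\prec2\Sigma_0\}$. Any two such sets share a nonempty open set. By Lemma 1(a), the limits for different $\Sigma_0$ therefore agree almost surely. So $\hat F$ is unbiased everywhere, is unique, and has the stated variance.

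Conversely, let $T$ be unbiased with finite variance. By Lemma 1, $F$ extends holomorphically and $\mathbb E_{\Sigma_0}[TL_D]=f(D)$ on $\mathcal D_n$. Hence
$$\mathbb E_{\Sigma_0}\big[T\overline{\hat F_r}\big]=\sum_kr^{2k}c_k\ge\mathbb E_{\Sigma_0}|\hat F_r|^2 .$$
By Cauchy–Schwarz, $\sum_kr^{4k}c_k=\mathbb E_{\Sigma_0}|\hat F_r|^2\le\mathbb E_{\Sigma_0}|T|^2$. Let $r\uparrow1$. ∎

## A.3 Two lemmas on the circular ensemble

Fix $n$, and let $Z_j$ be the leading $n\times n$ block of a $\mathsf{COE}(n+j)$ matrix. The matrix in Definition 2 is $Z_{d-1}$. We shall pass from $Z_j$ to $Z_{j-1}$ along a random holomorphic disc, and bound the added variance by a calculation in dimension $j$.

For $j\ge1$, write a $\mathsf{COE}(n+j)$ matrix in blocks and define, for symmetric $j\times j$ matrices $\Lambda$,
$$U=\begin{pmatrix}Z&W\\W^T&R\end{pmatrix},\qquad\Psi_U(\Lambda)=Z+W\Lambda(I-R\Lambda)^{-1}W^T.$$
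Let $\xi$ be uniform on the unit sphere of $\mathbb C^j$ and independent of $U$. The next lemma uses the projection between unitary ensembles studied by Neretin (2002).

**Lemma 2.** *The map $\Psi_U$ sends $\mathcal D_j$ holomorphically into $\overline{\mathcal D}_n$. Almost surely $|\xi^TR\xi|<1$, and $\Psi_U(\xi\xi^T)$ has the law of $Z_{j-1}$.*

*Proof.* The matrix $\Psi_U(\Lambda)$ is symmetric. For $x\in\mathbb C^n$, let $y=(I-R\Lambda)^{-1}W^Tx$. Then $U$ maps $(x,\Lambda y)$ to $(\Psi_U(\Lambda)x,y)$, so
$$\|\Psi_U(\Lambda)x\|^2=\|x\|^2+\|\Lambda y\|^2-\|y\|^2.\tag{10}$$
This proves the first claim.

For unitary $Q$, replacing $U$ by $(I\oplus Q)^TU(I\oplus Q)$ preserves its law and replaces $\Psi_U(\Lambda)$ by $\Psi_U(Q\Lambda Q^T)$. We may therefore take $\xi=e_j$. Put $N=n+j$. Then $\xi^TR\xi=U_{NN}$ is the sum of the squared coordinates of a uniform unit vector in $\mathbb C^N$. Its modulus is almost surely less than one.

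Let $U_0$ be the leading block of $U$ of order $N-1$, and let $u$ be the column above $U_{NN}$. Then $\Psi_U(e_je_j^T)$ is the leading $n\times n$ block of
$$U_1=U_0+uu^T/(1-U_{NN}).$$
By (10) with block sizes $(N-1,1)$ and $\Lambda=1$, the symmetric matrix $U_1$ is unitary. Replacing $U$ by $(Q\oplus1)U(Q\oplus1)^T$ replaces $U_1$ by $QU_1Q^T$. Hence $U_1\sim\mathsf{COE}(N-1)$. ∎

**Lemma 3.** *Let $j\ge4$, and let $g=\sum_kg_k$ be the homogeneous expansion of a holomorphic function on $\mathcal D_j$ with $\operatorname{Re}g\ge0$. Write $g_1(\Lambda)=\operatorname{tr}\Gamma\Lambda$ with $\Gamma$ symmetric. Then $\|\Gamma\|_F\le2\operatorname{Re}g(0)$, and*
$$\mathbb E|g_1(\xi\xi^T)|^2=\frac{2\|\Gamma\|_F^2}{j(j+1)},\qquad\sum_{k\ge2}\mathbb E|g_k(\xi\xi^T)|^2\le4\delta_j\{\operatorname{Re}g(0)\}^2,$$
*where*
$$\delta_j=\frac{48}{j(j+2)(j+3)}+\frac{15}{j(j+2)(j-3)}.$$

*Proof.* If $\operatorname{Re}g(0)=0$, then $g$ is constant. Otherwise normalize so that $2\operatorname{Re}g(0)=1$. Carathéodory's inequality for $y\mapsto g(y\Lambda)$ gives $|g_k|\le1$ on $\overline{\mathcal D}_j$ for $k\ge1$. The choice $\Lambda=\bar\Gamma/\|\Gamma\|_F$ gives $\|\Gamma\|_F\le1$.

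We use the standard identity
$$\mathbb E\,\xi^{\otimes l}(\xi^{\otimes l})^*=\frac{l!}{(j)_l}\,\Pi_l,\tag{11}$$
where $\Pi_l$ is the orthogonal projection onto symmetric tensors. The case $l=2$ gives the formula for $g_1$. In the rest of the proof, $V\sim\mathsf{COE}(j)$.

*Degree two.* Let $t(\Lambda,\Lambda')=\frac14\{g_2(\Lambda+\Lambda')-g_2(\Lambda-\Lambda')\}$. This bilinear form satisfies $|t|\le2$ on $\overline{\mathcal D}_j\times\overline{\mathcal D}_j$. Represent it by a tensor of order four that is symmetric within each pair of indices. As for $\Gamma$, the matrix representing $t(V,\cdot)$ has Frobenius norm at most 2. Averaging its squared norm with (4) gives $\|t\|_F^2\le2(j+1)$. By (11) with $l=4$,
$$\mathbb E|g_2(\xi\xi^T)|^2\le\frac{24\,\|t\|_F^2}{(j)_4}\le\frac{48}{j(j+2)(j+3)}.$$

*Degree $k\ge3$.* Put $\mu_k=((j+1)/2)_k/k!$ and $K(\xi,V)=\mu_k(\xi^T\bar V\xi)^k$. Compare coefficients of $y^k$ in (3) at $D=y\xi\xi^T$. This shows that every homogeneous polynomial $\varphi$ of degree $k$ satisfies
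$$\varphi(\xi\xi^T)=\mathbb E_V[K(\xi,V)\varphi(V)].$$
Let $\mathcal K$ be the integral operator from $L^2(V)$ to $L^2(\xi)$ with kernel $K$. Taking $\varphi=\overline{K(\xi',\cdot)}$ shows that $\mathcal K\mathcal K^*$ has kernel $\mu_k(\xi^T\overline{\xi'})^{2k}$. By (11),
$$\|\mathcal K\|^2=\mu_k\frac{(2k)!}{(j)_{2k}}=\frac{(1/2)_k}{(j/2)_k}.$$
Since $|g_k(V)|\le1$, this number bounds $\mathbb E|g_k(\xi\xi^T)|^2$. Finally, Gauss's sum $\sum_{k\ge0}(x)_k/(y)_k=(y-1)/(y-x-1)$, valid for $y>x+1$, gives
$$\sum_{k\ge3}\frac{(1/2)_k}{(j/2)_k}=\frac{15}{j(j+2)(j+4)}\cdot\frac{j+4}{j-3}.\qquad∎$$

## A.4 Proof of Theorem 2

The lower bound was shown after the statement. Below, $\kappa$ denotes an absolute constant that may change from line to line.

**Step 1: a bound of the right order.** Let $f$ be holomorphic near $\overline{\mathcal D}_n$, with $\operatorname{Re}f\ge0$ on $\overline{\mathcal D}_n$. Put $f_*=\operatorname{Re}f(0)$ and $V_j=\mathbb E|f(Z_j)-f(0)|^2$. By (4), $\mathbb E\|Z_j\|_F^2=n(n+1)/(n+j+1)$, so $V_j\to0$ as $j\to\infty$. By phase invariance, both $f(Z_j)-f(0)$ and its square have mean zero. Hence
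$$\mathbb E\{\operatorname{Re}f(Z_j)\}^2=f_*^2+V_j/2.\tag{12}$$

Fix $j\ge4$. Given $U$, apply Lemma 3 to $g=f\circ\Psi_U$, for which $g(0)=f(Z)$. Let $\Gamma_U$ be its linear coefficient and put $a=\|\Gamma_U\|_F$. Then $a\le2\operatorname{Re}f(Z)$.

Since $|\xi^TR\xi|<1$, the function $y\mapsto g(y\xi\xi^T)$ is holomorphic near the closed unit disc. We may multiply $\xi$ by an independent uniform phase. Lemma 2 and Parseval's identity then give
$$V_{j-1}-V_j=\sum_{k\ge1}\mathbb E|g_k(\xi\xi^T)|^2\le\frac{2\,\mathbb Ea^2}{j(j+1)}+4\delta_j\,\mathbb E\{\operatorname{Re}f(Z_j)\}^2.\tag{13}$$
Put $\gamma_j=2/\{j(j+1)\}+\delta_j$. By (12) and (13),
$$f_*^2+V_{j-1}/2\le(1+2\gamma_j)(f_*^2+V_j/2).$$
Iterating, for every $d\ge4$,
$$V_{d-1}\le2\Big\{\prod_{j\ge d}(1+2\gamma_j)-1\Big\}f_*^2\le\frac\kappa d\,f_*^2.\tag{14}$$

For $j>20$ we have $\gamma_j\le2j^{-2}(1+33/j)\le2/\{(j-20)(j-15)\}$, and so
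$$1+2\gamma_j\le\frac{(j-19)(j-16)}{(j-20)(j-15)}.$$
For $d>20$, the product of the right side over $j\ge d$ is $(d-16)/(d-20)$. Thus $V_{d-1}\le8f_*^2/(d-20)$.

Apply these bounds to $f(D)=F(\Sigma[rD])$ and let $r\uparrow1$. Theorem 1 then gives existence and the explicit bound on $v_d$.

**Step 2: the sharp constant.** By a congruence of the argument and an affine change of $F$, we may assume $\Sigma=I$ and $F(I)=1$. Let $f(D)=F(I+rD)$ with $r<1$. Step 1 gives only $\mathbb Ea^2\le4+\kappa/j$. We show that in fact
$$\mathbb Ea^2\le1+\kappa j^{-1/2}.\tag{15}$$
The idea is that two independent copies of $a$ must share a single Carathéodory bound. Define
$$\Omega(D,D')=F\Big(\big\{(I+rD)^{-1}+(I+rD')^{-1}-I\big\}^{-1}\Big).$$
By (6), $\Omega$ is holomorphic with positive real part near $\overline{\mathcal D}_n\times\overline{\mathcal D}_n$. It is symmetric in its arguments, and $\Omega(D,0)=f(D)$.

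Let $\Lambda_U=\bar\Gamma_U/a$, with $\Lambda_U=0$ if $a=0$, and set
$$\chi_U(D')=\frac{d}{dy}\,\Omega\big(\Psi_U(y\Lambda_U),D'\big)\Big|_{y=0}.$$
This function is holomorphic near $\overline{\mathcal D}_n$, and $\chi_U(0)=a$. Carathéodory's inequality gives
$$|\chi_U(D')|\le2\operatorname{Re}\Omega(Z,D'),\qquad D'\in\overline{\mathcal D}_n.\tag{16}$$
Let $(U',Z',a')$ be an independent copy of $(U,Z,a)$. The same inequality, applied to $y\mapsto\Omega(\Psi_U(y\Lambda_U),\Psi_{U'}(y\Lambda_{U'}))$, gives
$$|\chi_U(Z')+\chi_{U'}(Z)|\le2\operatorname{Re}\Omega(Z,Z').$$
Consequently,
$$a+a'\le2+\varepsilon,\qquad\varepsilon=2|\Omega(Z,Z')-1|+|\chi_U(Z')-a|+|\chi_{U'}(Z)-a'|.\tag{17}$$

Condition on $U$. By (16), the three functions $\Omega(Z,\cdot)$ and $2\Omega(Z,\cdot)\pm\chi_U$ satisfy the hypotheses of Step 1. Their real parts at zero are at most $4\operatorname{Re}f(Z)$. Applying (14) to each of them gives
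$$\mathbb E\big[\,|\Omega(Z,Z')-f(Z)|^2+|\chi_U(Z')-a|^2\,\big|\,U\big]\le\frac\kappa j\{\operatorname{Re}f(Z)\}^2 .$$
Also $\mathbb E|f(Z)-1|^2\le\kappa/j$ by (14). Hence $\mathbb E\varepsilon^2\le\kappa/j$.

Let $t=(a-1)^+$ and $\pi_j=\mathbb P(a>1)$. By (17), $t\,\mathbf 1\{a'>1\}\le\varepsilon$. Independence and Cauchy–Schwarz yield
$$(\mathbb Et)^2\le\pi_j\,\mathbb Et^2\le\kappa/j.\tag{18}$$
Next, $a\le2\operatorname{Re}f(Z)$ implies $t\le\mathbf 1\{a>1\}+2|f(Z)-1|$. Thus $\mathbb Et^2\le2\pi_j+\kappa/j$, and in particular $\mathbb Et^2$ is bounded. Multiplying this inequality by $\mathbb Et^2$ and using (18) gives $(\mathbb Et^2)^2\le\kappa/j$. Since $a\le1+t$, (15) follows.

Insert (15) into (13), use $\delta_j\le\kappa j^{-3}$, and sum over $j\ge d$. This gives $V_{d-1}\le2/d+\kappa d^{-3/2}$, uniformly in $r$, $n$ and $F$. Let $r\uparrow1$. ∎

## A.5 Proofs of Theorems 3(a), 4A and 4B

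By uniqueness, $F\mapsto\hat F$ is linear. If $\hat F$ is unbiased for $F$, then $\operatorname{Im}\hat F$ is unbiased for $\operatorname{Im}F(\Sigma)$, and its variance is no larger.

**The case $\beta\le1$.** Replace $\Sigma$ by $M\in\mathcal T_n$. Then $B$, $C$, $J$ and $P$ lie in $\mathcal T_p$. So $\sigma_i^2$, $\sigma_i$ and, for $b\ne0$, $b^TPb$ are positive-real. Theorem 2 gives the bound for $b^T\hat Pb$, and also $\operatorname{Var}\hat{\mathcal F}_i\le v_d\mathcal F_i^2$.

For nonzero real $b,c$, consider
$$F=b^TPb+c^TJ^{-1}c+2\mathrm i\,b^TGc.$$
Put $y=J^{-1}(\mathrm ic-Bb)$, so that $B(b+y)+Cy=\mathrm ic$. Then
$$(b+y)^*B(b+y)+y^*Cy=b^TPb+\mathrm i\,b^TGc+\mathrm i\,y^*c .$$
The complex conjugate of the last term is $c^TJ^{-1}c+\mathrm i\,b^TGc$. Thus $\operatorname{Re}F$ equals the real part of the left side, which is positive.

For real $\Sigma$ we have $\operatorname{Im}F=2b^TGc$. Theorem 2 therefore gives
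$$\operatorname{Var}(b^T\hat Gc)\le\tfrac14v_d\,(b^TPb+c^TJ^{-1}c)^2.$$
Replacing $(b,c)$ by $(sb,c/s)$ and minimizing over $s>0$ yields the stated bound.

Now take $b=e_i$ and $c=A(X-\eta_0)\sim N_p(0,J)$. This vector is centered and independent of $S$, and $\mathbb E\,c^TJ^{-1}c=p$. The mean square bound follows. Under quadratic loss, the Bayes risk of coordinate $i$ is $\sigma_i^2+\mathbb E(\hat q_i^{\mathsf{unb}}-q_i^{\mathsf{Bayes}})^2$, and $P_{ii}\le\sigma_i^2$. This proves Theorem 4B.

**The case $p=n$, $\beta\le3$.** Since $|1-\beta|/2\le1$, the functional
$$F(M)=b^T\big(\tau^{-1/2}M^{(1-\beta)/2}-\mathrm iI\big)^{-1}b$$
is positive-real for $b\neq0$. For real $x$, $(x-\mathrm i)^{-1}=(x+\mathrm i)/(1+x^2)$. Hence
$$\operatorname{Im}F(\Sigma)=b^Th(\Sigma)b,\qquad\operatorname{Re}F(\Sigma)\le\|b\|^2/2.$$
So $b^Th(\Sigma)b$ has an unbiased estimator with standard deviation at most $\sqrt{v_d}\,\|b\|^2/2$. Polarization, with $\|b+c\|^2+\|b-c\|^2=4$, gives the first bound of Theorem 4A.

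The second bound follows from Theorem 4B when $\beta\le1$. For $1<\beta\le3$, write
$$\Sigma h(\Sigma)=\Sigma-(\Sigma^{-1}+\tau\Sigma^{\beta-2})^{-1}.$$
The quadratic forms of both terms are positive-real, and both are at most $b^T\Sigma b$ at real $\Sigma$. Theorem 2 and the triangle inequality prove Theorem 4A. By (2), the two cases together prove Theorem 3(a). ∎

## A.6 Proof of Theorem 3(b)

Suppose that a rule is unbiased on $\mathcal C_\lambda$. Setting $x=\eta_0$ gives unbiased estimators of the $\mathcal F_i$, and taking differences in $x$ gives one of $G$.

Fix the spike direction $u$. For $z_0,z_1\in\mathbb H$, the matrix $z_0I+(z_1-z_0)uu^T$ lies in $\mathcal T_n$. By Lemma 1(a), $G$ and the $\mathcal F_i$ extend holomorphically to $\mathbb H^2$ as functions of $(\ell_0,\ell_1)$. Holomorphic identities valid for real $\ell_1>\lambda\ell_0$ persist on $\mathbb H^2$. We obtain a contradiction in each case.

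**Case 1: $p=n$ and $\beta>3$.** Here $GAu=h(\ell_1)Au$. But $h$ has a pole at $\tau^{-1/(\beta-1)}e^{\mathrm i\pi/(\beta-1)}\in\mathbb H$.

**Case 2: $p<n$ and $\beta>1$.** Choose unit vectors $u_1=A^Ty$ and $u_2\in\ker A$, and let $u=(u_1+u_2)/\sqrt2$. With $s_\gamma=(\ell_0^\gamma+\ell_1^\gamma)/2$, we have $A\Sigma^\gamma A^Ty=s_\gamma Au_1$. Since $I-G=CJ^{-1}$,
$$(s_1+\tau s_\beta)(I-G)Au_1=s_1Au_1.\tag{19}$$
Pick $\vartheta\in(0,\pi/2)$ with $\cos\beta\vartheta<0$. On the ray $\arg z=\vartheta$, the function $\operatorname{Re}(z+\tau z^\beta)$ is positive near zero and negative near infinity. It therefore vanishes at some $z$. At $(z,\bar z)$ the left side of (19) is zero, while the right side is $(\operatorname{Re}z)Au_1\ne0$.

**Case 3: $p=n$, $1<\beta\le3$ and $\zeta_i\ne0$.** Let $u_1=A^Te_i/\|A^Te_i\|$, take a unit vector $u_2\perp u_1$, and let $u=(u_1+u_2)/\sqrt2$. By (2), $\sigma_i^2$ is a positive multiple of $g(\ell_0)+g(\ell_1)$, where $g(z)=zh(z)+z/m_0$ is holomorphic on $\mathbb H$. So
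$$g(z_0)+g(z_1)=\varphi(z_0,z_1)^2$$
for some holomorphic $\varphi$ on $\mathbb H^2$. If $\operatorname{Re}g(z)=0$, then $\varphi(z,\bar z)=0$, and differentiating in $z_0$ gives $g'(z)=0$.

Now $\operatorname{Re}g$ is positive on $(0,\infty)$, and it takes negative values in $\mathbb H$. Indeed, for $\beta<3$, $g$ is continuous at $\mathrm i$ and $\operatorname{Re}g(\mathrm i)=-\operatorname{Im}h(\mathrm i)<0$. For $\beta=3$, $g(\mathrm i\tau^{-1/2}+\epsilon)=-1/(2\tau\epsilon)+O(1)$ as $\epsilon\downarrow0$.

The zero set of $\operatorname{Re}g$ thus disconnects $\mathbb H$, so it is uncountable. This forces $g'\equiv0$, which is false. ∎

## A.7 Proof of Theorem 5

By Case 1 above, $\beta\le3$. Let $T=\operatorname{tr}\tilde G$ and $\Sigma_0=\ell I$. For $|t|<1$, let $\tilde L_t$ be the average of $L_{tuu^T}$ over $u$ uniform on the real unit sphere. By Lemma 1(a) and analytic continuation,
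$$\mathbb E_{\ell I}[T\tilde L_t]=(n-1)h(\ell)+h(\ell+\ell t),\qquad-1<t<1.\tag{20}$$
By (7), with $u'$ an independent copy of $u$,
$$\mathbb E_{\ell I}[\tilde L_s\tilde L_t]=\mathbb E\{1-st(u^Tu')^2\}^{-m/2}=\sum_k\omega_k(st)^k,\qquad\omega_k=\frac{(m/2)_k(1/2)_k}{k!\,(n/2)_k}.$$
Since $m\le n-10$, we have $\omega_k=O(k^{-11/2})$. Therefore $\mathbb E_{\ell I}(\partial_t^2\tilde L_t)^2\le\sum_kk^4\omega_k=:c_{m,n}<\infty$, uniformly in $t$ and $\ell$.

If $\mathbb E_{\ell I}T^2$ is finite, differentiate (20) twice and apply Cauchy–Schwarz to get
$$\ell^4\sup_{0<z<2\ell}h''(z)^2\le c_{m,n}\,\mathbb E_{\ell I}T^2.\tag{21}$$
For $\beta\ne1$, $h''$ is not identically zero. So $\mathbb E_{\ell I}T^2\to\infty$ as $\ell\to\infty$.

If $\beta$ is not an integer, then $\gamma=|\beta-1|\in(0,2)\setminus\{1\}$ and $|h''(z)|\asymp z^{\gamma-2}$ as $z\downarrow0$. The left side of (21) is then infinite, so $\mathbb E_{\ell I}T^2=\infty$ for every $\ell$. By Lemma 1(a), $\mathbb E_\Sigma T^2=\infty$ for every $\Sigma$. Both claims follow from $T^2\le n\|\tilde G\|_F^2$. ∎

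# References

Anderson, W. N. and R. J. Duffin (1969). Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications 26*, 576–594.

Arazy, J. and H. Upmeier (2003). Boundary measures for symmetric domains and integral formulas for the discrete Wallach points. *Integral Equations and Operator Theory 47*, 375–434.

Banerjee, T., G. Mukherjee, and D. Paul (2018). Improved shrinkage prediction under a spiked covariance structure. Manuscript of September 3, 2018.

Barankin, E. W. (1949). Locally best unbiased estimates. *Annals of Mathematical Statistics 20*, 477–501.

Chang, W. and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Hong, S., W. Li, and G. Pan (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

Hua, L. K. (1963). *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. American Mathematical Society.

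Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Annals of Mathematical Statistics 28*, 573–601.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *Journal of the European Mathematical Society 23*, 765–843.

Koltchinskii, V. and M. Zhilova (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *Annals of Statistics 49*, 2577–2610.

Letac, G. and H. Massam (2004). All invariant moments of the Wishart distribution. *Scandinavian Journal of Statistics 31*, 295–318.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Transactions on Information Theory 54*, 5113–5129.

Neretin, Y. A. (2002). Hua-type integrals over unitary groups and over projective limits of unitary groups. *Duke Mathematical Journal 114*, 239–266.

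Parzen, E. (1959). Statistical inference on time series by Hilbert space methods, I. Technical report, Stanford University.

*Unbiased estimation of the Fréchet inception distance between Gaussian feature distributions* (2026). arXiv:2612.19971.

Vergne, M. and H. Rossi (1976). Analytic continuation of the holomorphic discrete series of a semi-simple Lie group. *Acta Mathematica 136*, 1–59.

Washio, Y., H. Morimoto, and N. Ikeda (1956). Unbiased estimation based on sufficient statistics. *Bulletin of Mathematical Statistics 6*, 69–93.
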